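\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\BF}{\mathscr{B}_{\mathscr{F}}}
\newcommand{\CG}{\mathscr{C}_{\mathscr{G}}}

\begin{document}
\title{A short proof of single-sided frequency-weighted\\ $\mathcal{H}_2$-pseudo-optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-optimal weighted interpolation reduces a stable linear system with a stable weight on either its input or its output, using interpolation points in the open right half-plane. Zulfiqar, Sreeram, Ahmad and Du showed that the reduced model satisfies one of the first-order conditions for weighted $\mathcal{H}_2$-optimality, and they determined its weighted Gramians and the eigenvalues of its state matrix. In this paper, we give a simpler proof of their theorem. One application of the product rule shows that the rational Krylov basis is the matrix of inner products of two impulse responses. The Gramian formulas and the optimality condition then follow by bilinearity. The same identity shows that the Gramian inverted by the method is positive definite whenever the Krylov basis has full column rank. A small example illustrates the argument.

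\medskip\noindent\textit{Keywords:} $\mathcal{H}_2$-optimal, frequency-weighted, Gramian, model reduction, pseudo-optimal.
\end{abstract}

\section{Introduction}
Model order reduction (MOR) replaces a large dynamical system by a reduced-order model (ROM) with nearly the same input-output behaviour. When some frequencies matter more than others, the error is passed through a filter before it is measured, which gives the frequency-weighted MOR problem. A standard instance is controller reduction, where the filter represents the closed loop \citep{anderson}. The best-known method is the weighted version \citep{enns} of balanced truncation \citep{moore}, which requires the solution of large Lyapunov equations.

Interpolation by rational Krylov subspaces avoids these equations. In the unweighted case, an $\mathcal{H}_2$-optimal ROM with simple poles is a tangential interpolant at the negatives of its own poles, and it is usually sought by iteration \citep{meier,gugercin,vandooren}. The pseudo-optimal rational Krylov (PORK) algorithm \citep{wolf} prescribes the poles instead, and meets some of the optimality conditions in one pass. For a single-sided weight, optimality conditions were obtained by \citet{halevi} and recast as interpolation conditions by \citet{breiten}, whose iteration satisfies them approximately.

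\citet{powi} extended PORK to an input weight and to an output weight. Their pseudo-optimal weighted interpolation algorithms are called I-POWI and O-POWI, respectively. Their main result, Theorem 1 together with its dual Theorem 2, states that the ROM satisfies one optimality condition exactly, and it gives the weighted Gramians and the eigenvalues of the ROM. The proof proposes a formula for each of two cross Gramians and checks it by substitution into a Sylvester equation. We know of no other published proof of this result.

Several earlier ideas are close to the argument given here. Approximation with fixed poles has been treated as an orthogonal projection at least since \citet{meier}. Cross Gramians of the original and reduced states serve as projection bases in \citep{wilson,vandooren} and, with weights, in \citep{oblique}. The Sylvester equation for the weighted cross Gramian occurs in the optimality conditions of \citet{breiten}, and \citet{powi} identify the blocks of its solution. \citet{massoudi} analyse the unweighted alternating direction implicit iteration through a time-domain projection determined by the shifts. For Lyapunov equations, that iteration is linked to PORK by \citet{wolfpanzer}.

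In this paper, we apply the cross-Gramian viewpoint to an auxiliary filter that is built from the interpolation data before the ROM is formed. We show that the Krylov basis itself is the cross Gramian of the weighted system and this filter. The state of the ROM is the state of the filter multiplied by a constant matrix, so its Gramians can be read off. This proves both theorems in full, in their original setting of a stable system, one stable weight, and interpolation points in the open right half-plane. We also prove that the Gramian inverted in the construction is positive definite if the Krylov basis has full column rank. Its invertibility is assumed tacitly in \citep{powi}. The double-sided iteration of that paper is not the subject of either theorem and is not considered here.

\section{Preliminaries}
We keep the notation of \citep{powi}. The original system and the input weight are
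\begin{align*}
G(s)=C(sI-A)^{-1}B+D,\qquad \sV(s)=\sC_v(sI-\sA_v)^{-1}\sB_v+\sD_v,
\end{align*}
of sizes $p\times m$ and $m\times m$ and of orders $n$ and $n_v$. The realizations are real and need not be minimal. The matrices $A$ and $\sA_v$ are Hurwitz, i.e., their eigenvalues have negative real parts. A ROM of order $r$ is written as $\tilde G_r(s)=\tilde C_r(sI-\tilde A_r)^{-1}\tilde B_r+\tilde D_r$, and we always have $\tilde D_r=D$.

The only result on matrix equations that we need is Sylvester's theorem: if the square matrices $M$ and $N$ have no common eigenvalue, then $MX-XN=Y$ has exactly one solution $X$ for each $Y$ \citep[Section 2.4.4]{horn}.

\subsection{Frequency-weighted Gramians \citep{enns}}
For square-integrable real matrix functions with the same number of columns, put
\begin{align}
\ip fg=\int_0^\infty f(t)g(t)^T\,dt,\qquad\text{so that}\qquad \ip{Mf}{Ng}=M\ip fgN^T\label{bilinear}
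\end{align}
for constant matrices $M$ and $N$. Let $v(t)=e^{\sA_vt}\sB_v$. For a pair $(F,H)$ with $F$ Hurwitz, we call the solution of
\begin{align}
\dot f=Ff+H\sC_vv,\qquad f(0)=H\sD_v\label{response}
\end{align}
the \emph{weighted response} of $(F,H)$. It is the impulse response of $(sI-F)^{-1}H\sV(s)$, and it decays exponentially. The \emph{frequency-weighted controllability Gramian} of $(F,H)$ is $\ip ff$.

Let $x$ and $\tilde x$ be the weighted responses of $(A,B)$ and $(\tilde A_r,\tilde B_r)$, where $\tilde A_r$ is Hurwitz. The weighted error $(G-\tilde G_r)\sV$ has the impulse response $Cx-\tilde C_r\tilde x$, and its state consists of $x$, $\tilde x$ and $v$. The blocks of its controllability Gramian are therefore
\begin{align*}
P_e&=\ip xx,&\sP_{12}&=\ip xv,&\sP_v&=\ip vv,\\
\tilde P_e&=\ip{\tilde x}{\tilde x},&\tilde\sP_{12}&=\ip{\tilde x}v,&\hat\sP_{12}&=\ip x{\tilde x}.
\end{align*}
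These are the matrices with the same names in \citep{powi}. The squared $\mathcal H_2$-norm of the weighted error is $\operatorname{tr}\ip{Cx-\tilde C_r\tilde x}{Cx-\tilde C_r\tilde x}$. Its gradient with respect to $\tilde C_r$ vanishes exactly when
\begin{align}
\tilde C_r\tilde P_e=C\hat\sP_{12},\label{optimal}
\end{align}
and a ROM with this property is called \emph{pseudo-optimal}.

Finally, stack $x$ and $v$ as
\begin{align*}
\xi(t)=\begin{bmatrix}x(t)\\v(t)\end{bmatrix}=e^{\sA_it}\sB_i,\qquad
\sA_i=\begin{bmatrix}A&B\sC_v\\0&\sA_v\end{bmatrix},\qquad
\sB_i=\begin{bmatrix}B\sD_v\\\sB_v\end{bmatrix}.
\end{align*}
The input matrix used for weighted interpolation in \citep{breiten,powi} is
\begin{align}
\BF=\begin{bmatrix}\sP_{12}\sC_v^T+B\sD_v\sD_v^T\\ \sP_v\sC_v^T+\sB_v\sD_v^T\end{bmatrix}
=\ip\xi v\sC_v^T+\sB_i\sD_v^T.\label{BF}
\end{align}

\subsection{POWI \citep{powi}}\label{sec:powi}
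I-POWI encodes the interpolation data in matrices $S\in\mathbb R^{r\times r}$ and $L_i\in\mathbb R^{m\times r}$. The eigenvalues of $S$ are the interpolation points $\sigma_1,\dots,\sigma_r$, which have positive real parts. The Krylov basis $\tilde V_a$ is the solution of
\begin{align}
\sA_i\tilde V_a-\tilde V_aS=\BF L_i,\qquad
\tilde V_a=\begin{bmatrix}\tilde V_r\\\tilde V_b\end{bmatrix},\quad \tilde V_r\in\mathbb R^{n\times r}.\label{krylov}
\end{align}
The matrix $\sP_s$ is defined as the frequency-weighted controllability Gramian of $(-S^T,-L_i^T)$, and the ROM is
\begin{align}
\tilde A_r=-\sP_s^{-1}S^T\sP_s,\qquad \tilde B_r=-\sP_s^{-1}L_i^T,\qquad \tilde C_r=C\tilde V_r,\qquad\tilde D_r=D.\label{rom}
\end{align}

The original proof also starts from \eqref{krylov}, which it quotes from the literature; see \citep{wolf}. For completeness, we check that the algorithm does produce this equation. Given tangential directions $R=[\hat r_1\ \cdots\ \hat r_r]$, let $K$ have the columns $(\sigma_jI-\sA_i)^{-1}\BF\hat r_j$. The algorithm takes a real basis $\tilde V_a=KT$ with $T$ invertible, chooses a real left inverse $U$ of $\tilde V_a$, and sets
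\begin{align*}
B_\perp=(I-\tilde V_aU)\BF,\quad
L_i=(B_\perp^TB_\perp)^{-1}B_\perp^T(I-\tilde V_aU)\sA_i\tilde V_a,\quad
S=U(\sA_i\tilde V_a-\BF L_i).
\end{align*}
These steps presuppose that $\tilde V_a$ and $B_\perp$ have full column rank. With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, the definition of $K$ gives $\sA_i\tilde V_a=\tilde V_aT^{-1}\Sigma T-\BF RT$. Inserting this in the formulas for $L_i$ and $S$ yields
\begin{align}
L_i=-RT,\qquad S=T^{-1}\Sigma T,\label{data}
\end{align}
and hence \eqref{krylov}.

\section{Main Work}
In this section, we first treat an input weight and then obtain the result for an output weight by transposition. Items (i)--(iv) in Theorems 1 and 2 are the assertions of the theorems with the same numbers in \citep{powi}.

\subsection{I-POWI}
\textbf{Theorem 1:} Let $A$ and $\sA_v$ be Hurwitz. Let $S$ and $L_i$ be real, let the eigenvalues $\sigma_1,\dots,\sigma_r$ of $S$ have positive real parts, and let $\tilde V_a$ solve \eqref{krylov}. If $\tilde V_a$ has full column rank, then $\sP_s$ is positive definite. Whenever $\sP_s$ is invertible, the ROM \eqref{rom} has these properties:
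\begin{itemize}
\item[(i)] Its frequency-weighted controllability Gramian is $\tilde P_e=\sP_s^{-1}$.
\item[(ii)] $\tilde\sP_{12}=\sP_s^{-1}\tilde V_b^T$.
\item[(iii)] It is pseudo-optimal, i.e., \eqref{optimal} holds.
\item[(iv)] The eigenvalues of $\tilde A_r$ are $-\sigma_1,\dots,-\sigma_r$. In particular, the ROM is stable.
\end{itemize}

\noindent\textbf{Proof:} Let $z$ be the weighted response of $(-S^T,-L_i^T)$, so that $\sP_s=\ip zz$. By the product rule,
\begin{align*}
\frac{d}{dt}(\xi z^T)=\sA_i\,\xi z^T-\xi z^TS-\xi v^T\sC_v^TL_i.
\end{align*}
Integrate over $[0,\infty)$. The left side gives $-\xi(0)z(0)^T=\sB_i\sD_v^TL_i$, so \eqref{BF} shows that $\ip\xi z$ solves \eqref{krylov}. Since $\sA_i$ and $S$ have no common eigenvalue,
\begin{align}
\tilde V_a=\ip\xi z,\qquad\text{i.e.,}\qquad \tilde V_r=\ip xz,\quad \tilde V_b=\ip vz.\label{key}
\end{align}
If $y^T\sP_sy=0$, then $z(t)^Ty\equiv0$, and so $\tilde V_ay=0$. This proves the claim of positive definiteness.

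The pair $(\tilde A_r,\tilde B_r)$ is $(-S^T,-L_i^T)$ after the change of coordinates $z\mapsto\sP_s^{-1}z$. This gives (iv) and $\tilde x=\sP_s^{-1}z$. By \eqref{bilinear} and \eqref{key},
\begin{align*}
\tilde P_e=\ip{\tilde x}{\tilde x}=\sP_s^{-1},\qquad
\tilde\sP_{12}=\ip{\tilde x}v=\sP_s^{-1}\tilde V_b^T,\qquad
C\hat\sP_{12}=C\ip x{\tilde x}=C\tilde V_r\sP_s^{-1}=\tilde C_r\tilde P_e,
\end{align*}
which are (i), (ii) and (iii).\hfill$\square$

\medskip\noindent\textbf{Remark 1:} In practice, $\sP_s$ is computed from the Lyapunov equation
\begin{align*}
S^T\sP_s+\sP_sS=L_i^T\sD_v\sD_v^TL_i-L_i^T\sC_v\tilde V_b-\tilde V_b^T\sC_v^TL_i.
\end{align*}
Integrating $\frac d{dt}(zz^T)$ and using $\ip vz=\tilde V_b$ shows that $\ip zz$ solves this equation. The solution is unique, so Theorem 1 also holds if the equation is taken as the definition of $\sP_s$.

\medskip\noindent\textbf{Remark 2:} In \citep{powi}, item (iv) is worded in terms of the poles of the ROM, and it is proved for the eigenvalues of $\tilde A_r$, as here. It has to be read in this way because \eqref{rom} need not be minimal. For example, $G(s)=(s-1)/(s+1)^2$, $\sV(s)=1$, $r=1$ and $\sigma_1=1$ give $\tilde C_r=0$.

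\subsection{O-POWI}
In this subsection, the error is $\sW(G-\tilde G_r)$, where $\sW(s)=\sC_w(sI-\sA_w)^{-1}\sB_w+\sD_w$ is a real $p\times p$ weight with $\sA_w$ Hurwitz. As \citet{powi} observe, its transpose is the input-weighted error for the system, weight and ROM
\begin{align}
(A^T,C^T,B^T,D^T),\qquad(\sA_w^T,\sC_w^T,\sB_w^T,\sD_w^T),\qquad(\tilde A_r^T,\tilde C_r^T,\tilde B_r^T,D^T).\label{dual}
\end{align}
The matrices $P_e,\sP_{12},\sP_v,\tilde P_e,\tilde\sP_{12},\hat\sP_{12}$ of \eqref{dual} are denoted by $Q_e,\sQ_{12},\sQ_w,\tilde Q_e,\tilde\sQ_{12},\hat\sQ_{12}$, respectively. Its matrices $\sA_i$ and $\BF$ are the transposes of
\begin{align*}
\sA_o=\begin{bmatrix}A&0\\\sB_wC&\sA_w\end{bmatrix},\qquad
\CG=\begin{bmatrix}\sB_w^T\sQ_{12}^T+\sD_w^T\sD_wC&\ \sB_w^T\sQ_w+\sD_w^T\sC_w\end{bmatrix}.
\end{align*}
The frequency-weighted observability Gramian of a pair is the controllability Gramian of the transposed pair with the weight $\sW^T$. Let $\sQ_s$ be this Gramian for $(-S^T,-L_o^T)$, where $L_o\in\mathbb R^{r\times p}$. O-POWI uses the basis $\tilde W_a=[\tilde W_r^T\ \ \tilde W_b^T]^T$ and the ROM given by
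\begin{gather}
\tilde W_a^T\sA_o-S\tilde W_a^T=L_o\CG,\label{okrylov}\\
\tilde A_r=-\sQ_sS^T\sQ_s^{-1},\qquad\tilde B_r=\tilde W_r^TB,\qquad\tilde C_r=-L_o^T\sQ_s^{-1},\qquad\tilde D_r=D.\label{orom}
\end{gather}

\noindent\textbf{Theorem 2:} Let $A$ and $\sA_w$ be Hurwitz. Let $S$ and $L_o$ be real, let the eigenvalues $\sigma_1,\dots,\sigma_r$ of $S$ have positive real parts, and let $\tilde W_a$ solve \eqref{okrylov}. If $\tilde W_a$ has full column rank, then $\sQ_s$ is positive definite. Whenever $\sQ_s$ is invertible, the ROM \eqref{orom} has these properties:
\begin{itemize}
\item[(i)] Its frequency-weighted observability Gramian is $\tilde Q_e=\sQ_s^{-1}$.
\item[(ii)] $\tilde\sQ_{12}=\sQ_s^{-1}\tilde W_b^T$.
\item[(iii)] It satisfies the optimality condition for $\tilde B_r$, namely $\tilde Q_e\tilde B_r=\hat\sQ_{12}^TB$.
\item[(iv)] The eigenvalues of $\tilde A_r$ are $-\sigma_1,\dots,-\sigma_r$.
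\end{itemize}

\noindent\textbf{Proof:} Apply Theorem 1 to \eqref{dual} with $(S^T,L_o^T)$ in place of $(S,L_i)$. Then \eqref{krylov} is the transpose of \eqref{okrylov}, the matrix $\sP_s$ is $\sQ_s$, and \eqref{rom} is the transposed realization of \eqref{orom}.\hfill$\square$

\subsection{Choice of the Interpolation Data}
The identity \eqref{key} also explains the effect of adding interpolation points. \citet{powi} propose $\hat P_e=\tilde V_r\sP_s^{-1}\tilde V_r^T$ as an approximation of $P_e$. They derive the error formula below and show that the error cannot increase when the data are enlarged. We recover both facts, together with the corresponding inequalities in the semidefinite order $\preceq$. Inequalities of this kind are known in the unweighted case \citep{massoudi}.

\medskip\noindent\textbf{Corollary 1:} Assume the hypotheses of Theorem 1, with $\sP_s$ invertible.
\begin{itemize}
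\item[(i)] $\hat P_e\preceq P_e$ and $\|(G-\tilde G_r)\sV\|_{\mathcal H_2}^2=\operatorname{tr}\big(C(P_e-\hat P_e)C^T\big)$.
\item[(ii)] Consider two runs of I-POWI, as in Section \ref{sec:powi}, for the same system and weight. If every pair $(\sigma_j,\hat r_j)$ of the first run is also used in the second, then $\hat P_e^{(1)}\preceq\hat P_e^{(2)}$.
\end{itemize}

\noindent\textbf{Proof:} (i) Let $\mathcal Z$ be the real span of the rows of $z$ in $L_2(0,\infty;\mathbb R^{1\times m})$, and put $e=x-\tilde V_r\tilde x$. The rows of $\tilde V_r\tilde x$ lie in $\mathcal Z$, and $\ip ez=0$ by \eqref{key}. Hence $\ip ee=P_e-\hat P_e$ and
\begin{align}
a^T(P_e-\hat P_e)a=\operatorname{dist}(a^Tx,\mathcal Z)^2\qquad\text{for all }a\in\mathbb R^n.\label{distance}
\end{align}
Since the weighted error has the impulse response $Ce$, both claims follow.

(ii) By \eqref{response} and \eqref{data}, the $j$th row $z_j$ of $T^{-T}z$ solves $\dot z_j=-\sigma_jz_j+\hat r_j^T\sC_vv$ with $z_j(0)=\hat r_j^T\sD_v$. For a fixed weight, it thus depends only on $(\sigma_j,\hat r_j)$. The space $\mathcal Z$ consists of the real functions in the complex span of the $z_j$. Therefore $\mathcal Z^{(1)}\subseteq\mathcal Z^{(2)}$, and \eqref{distance} gives the claim.\hfill$\square$

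\section{Comparison of the Proofs}
Both proofs start from \eqref{krylov}, and the change of coordinates behind (i) and (iv) is that of \citet{powi}. The saving lies in (ii) and (iii), where the original proof works with two blocks of the Lyapunov equation of the weighted error:
\begin{align}
\tilde A_r\tilde\sP_{12}+\tilde\sP_{12}\sA_v^T+\tilde B_r(\sC_v\sP_v+\sD_v\sB_v^T)&=0,\label{old1}\\
A\hat\sP_{12}+\hat\sP_{12}\tilde A_r^T+B\sC_v\tilde\sP_{12}^T+\sP_{12}\sC_v^T\tilde B_r^T+B\sD_v\sD_v^T\tilde B_r^T&=0.\label{old2}
\end{align}
It splits \eqref{krylov} into two block rows. With the lower row, it checks that $\sP_s^{-1}\tilde V_b^T$ solves \eqref{old1}. With the upper row and items (i) and (ii), it checks that $\tilde V_r\tilde P_e$ solves \eqref{old2}, by cancelling eight terms. Each check needs the answer in advance and ends with an appeal to uniqueness. Both are then repeated for O-POWI.

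The proof in Section 3.1 uses neither \eqref{old1} nor \eqref{old2}, and it never substitutes the ROM into a matrix equation. It has one three-term derivative and one appeal to uniqueness. The formulas for the Gramians are derived rather than verified, and the invertibility of $\sP_s$ comes from the same identity. The equivalence between Gramian conditions and interpolation conditions, which \citet{breiten} establish for simple poles, is not needed either.

\section{Numerical Validation}
\textbf{Illustrative Example}\\
The following example allows the signs in \eqref{key} to be checked by hand. Take $A=\operatorname{diag}(-2,-3)$, $B=C^T=[1\ \ 1]^T$ and $D=0$, with the weight $\sA_v=-1$, $\sB_v=\sC_v=\sD_v=1$. Choose $\sigma_1=4$ and $\hat r_1=T=1$, so that $S=4$ and $L_i=-1$. Then
\begin{align*}
\xi(t)=\begin{bmatrix}e^{-t}\\\frac12(e^{-t}+e^{-3t})\\e^{-t}\end{bmatrix},\qquad
z(t)=\tfrac13e^{-t}+\tfrac23e^{-4t},\qquad
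\BF=\begin{bmatrix}3/2\\11/8\\3/2\end{bmatrix}.
\end{align*}
A linear solve and a direct integration give the same vector,
\begin{align*}
(4I-\sA_i)^{-1}\BF=\begin{bmatrix}\frac3{10}&\frac{67}{280}&\frac3{10}\end{bmatrix}^T=\ip\xi z.
\end{align*}
Moreover, $\sP_s=\ip zz=1/5$, so the ROM has $\tilde A_r=-4$, $\tilde B_r=5$, $\tilde C_r=151/280$ and $\tilde P_e=5$. Solving \eqref{old1} and \eqref{old2} independently gives $\tilde\sP_{12}=3/2$ and $\hat\sP_{12}=[3/2\ \ 67/56]^T$. Thus $\tilde\sP_{12}=\sP_s^{-1}\tilde V_b^T$ and $C\hat\sP_{12}=151/56=\tilde C_r\tilde P_e$, in agreement with Theorem 1.

\section{Conclusion}
For a stable system, a stable single-sided weight and interpolation points in the open right half-plane, the Krylov basis of POWI is the cross Gramian of the weighted system and a filter built from the interpolation data. Together with a change of coordinates, this identity proves both pseudo-optimality theorems of \citet{powi}. It also shows that the required Gramian is invertible for every basis of full column rank, and that the ROM is a least-squares fit of the weighted response by the states of the filter.

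\end{document}
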